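# A Symbolic Dynamics Approach to the Realization of Linear Hybrid Systems with Hidden Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what noise-free input/output data reveal about a jump linear state-space system whose switching is hidden and unrestricted. Every such system has finitely many realizations of least order, up to similarity and the renaming or repetition of modes. If the system is *distinguishable*, meaning that its impulse response determines its switching signal, we describe all of its realizations. They correspond to onto block maps between full shifts that satisfy a locality condition, and the distinguishable ones differ by automorphisms of the shift. Among systems whose current mode can be inferred without delay, Kalman's uniqueness theorem holds for two modes and fails for three or more. Given a bound on the order, one finite record with a generic input and sufficiently rich switching determines the number of modes and the behavior of a distinguishable system. For rational systems, distinguishability and identifiability are decidable. Without distinguishability, equivalence of two systems is undecidable.

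## 1 Introduction

A linear hybrid model explains a signal by letting a hidden discrete state select one of finitely many linear systems at each instant. For a single linear system, Kalman's theorem says exactly what the data reveal: the minimal realization, up to a change of coordinates. Hidden switching creates ambiguities of another kind. For instance, the relation $y_t=\pm u_{t-1}$ is produced by a one-state, two-mode system that flips the sign at its output, by one that flips it at its input, and by one that does both. No change of coordinates or renaming of modes turns one of these into another.

In this paper we find all such ambiguities for every system whose discrete state can be recovered from noise-free data. We assume no dwell time, canonical form or probabilistic switching law.

The identification problem for state-space models was posed by Vidal, Soatto and Sastry [1]. They solved its noise-free ARX version and left the relationship between the two model classes open. When the switching signal is *observed*, there is a complete realization theory [2]. When the *model is known*, recovery of the modes is studied in [3]. When *both are unknown*, the results are partial: [4] gives identifiability conditions for well-separated switches; [5, 6] convert state-space models into larger switched ARX models, which [7] uses for identification without dwell time; [8, 9] treat random modes under nondegeneracy assumptions. The recent paper [10] notes that no counterpart of Ho–Kalman realization theory is known for unobserved switching.

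Our approach connects hybrid realization with symbolic dynamics: a realization is a way of labeling the impulse responses by switching signals, and two labelings differ by a block map. In Section 3 we prove that every system has finitely many realizations of least order (Theorem 1) and classify the realizations of a distinguishable system (Theorem 2). We then show that, for modes inferable without delay, uniqueness holds for two modes and fails for more (Theorem 3). In Section 4 we pass to a single record with generic input and rich switching (Theorem 4). In Section 5 we decide identifiability for rational systems (Theorem 5) and show that effectiveness is lost without distinguishability (Theorem 6).

Several tools are borrowed. Block maps and the rigidity of the one-sided two-shift come from Hedlund [11]. Hilbert's basis theorem is used as in the theory of test sets [12], and our parameter count is in the spirit of [13]. The pumping argument uses Zimin words [14] and is akin to the Ramsey-type argument for pathwise observability in [15].

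## 2 Problem statement

We consider jump linear systems $\Sigma$ of the form
$$x_{t+1}=A(\lambda_t)x_t+B(\lambda_t)u_t,\qquad y_t=C(\lambda_t)x_t,\tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^q$, $y_t\in\mathbb R^p$ and $\lambda_t\in[N]=\{1,\dots,N\}$. We call $n$ the *order*. Every switching signal is allowed. Objects belonging to a second system $\Sigma'$, with the same $p$ and $q$, carry a prime.

The *Markov parameter* of a word $w=w_0\cdots w_k$, $k\ge1$, is
$$h(w)=C(w_k)A(w_{k-1})\cdots A(w_1)B(w_0).$$
For a word $w$ of length $L$, let $G(w)$ be the strictly lower block triangular matrix with blocks $h(w_s\cdots w_t)$, $s<t$. Let $\mathcal G_L=\{G(w):w\in[N]^L\}$. The records of length $L$ that start from rest form the set
$$Z_L=\{(u,y):\ y=Gu\ \text{ for some }G\in\mathcal G_L\}.$$
This union of subspaces is the multi-step version of the variety defined by the hybrid decoupling constraint of [1]. The family $(Z_L)_L$ is the *behavior* of $\Sigma$. Systems with the same behavior are *equivalent*, and each is a *realization* of it.

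A signal $\lambda\in[N]^{\mathbb Z}$ has the *kernel*, or impulse response, $K_\lambda(t,s)=h(\lambda_s\cdots\lambda_t)$, $s<t$. We write $\mathcal K$ for the set of all kernels.

**Definition 1** The system $\Sigma$ is *distinguishable* if $\lambda\mapsto K_\lambda$ is injective. It has *radius* $r$ if $G(w)$ determines the central letter of every word $w$ of length $2r+1$. It is *causally distinguishable* if, for some $r$, $G(w)$ determines the last letter of every word of length $r+1$.

A system is distinguishable if and only if it has some radius. Indeed, counterexamples for all $r$ yield, by a diagonal argument, two signals with the same kernel that differ at time $0$. Since $\mathcal G_L$ is finite, a record from rest determines its matrix $G$ for almost every input. Distinguishability is therefore the condition under which the modes of a known system can be read from its data, away from the ends of the record.

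Two systems are *similar* if they differ by one change of coordinates common to all modes. They are *isomorphic* if they are similar after a permutation of the modes. A system is *reduced* if the columns of the matrices $A(w_k)\cdots A(w_1)B(w_0)$ span $\mathbb R^n$ and the matrices $C(w_k)A(w_{k-1})\cdots A(w_0)$ have no common nonzero null vector ($k\ge0$). We use the following result for observed switching.

**Fact 1 ([2])** *A function $h$ from words of length at least two to $\mathbb R^{p\times q}$ gives the Markov parameters of a system if and only if its Hankel matrix $(h(\alpha\beta))_{\beta,\alpha}$, indexed by nonempty words, has finite rank. The least order of such a system is this rank. It is attained exactly by the reduced ones, and these are all similar. Given a bound $n$ on the rank, one of them can be computed by linear algebra from the words of length at most $2n+1$.*

**Problem 1** *Given $\Sigma$, find all reduced systems equivalent to it. Determine whether one finite record singles out its behavior, and decide whether $\Sigma$ is the only realization of its size.*

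## 3 Realizations of a linear hybrid system

### 3.1 Decoupling the behavior from the switching signal

A real vector space is not a finite union of proper subspaces. Hence the irreducible components of $Z_L$ are the graphs of the matrices in $\mathcal G_L$, and $\deg Z_L=|\mathcal G_L|$. In particular, $Z_L\subseteq Z'_L$ if and only if $\mathcal G_L\subseteq\mathcal G'_L$.

If this inclusion holds for all $L$, then $\mathcal K\subseteq\mathcal K'$. Indeed, the signals of $\Sigma'$ that reproduce $K_\lambda$ on $[-L,L]$ form a decreasing sequence of nonempty compact sets. The converse is immediate. Therefore
$$\Sigma\text{ and }\Sigma'\text{ are equivalent}\iff\mathcal K=\mathcal K'.\tag{2}$$

The data thus give the Markov parameters without their labels. This already leaves only finitely many possibilities.

**Theorem 1 (Finite ambiguity)** *Let $\Sigma$ be any system and $m\ge1$. Up to similarity and the renaming or repetition of modes, only finitely many reduced systems of order at most $m$ are equivalent to $\Sigma$.*

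*Proof.* Let $V$ be the finite set of scalar entries of the matrices in $\mathcal G_{2m+1}$, and let $\Sigma'$ be reduced, of order $n'\le m$ and equivalent to $\Sigma$. The two spans in the definition of a reduced system are attained by words of length at most $n'$. Choose $n'$ independent columns from the first family and $n'$ independent rows from the second, and collect them in invertible matrices $X$ and $Y$. All entries of $YX$, $YA'(k)X$, $YB'(k)$ and $C'(k)X$ lie in $V$. The system $\Sigma'$ is similar to the one with modes
$$\big((YX)^{-1}YA'(k)X,\ (YX)^{-1}YB'(k),\ C'(k)X\big).$$
So there are finitely many possibilities, each with at most $|V|^{m(m+p+q)}$ distinct modes. ∎

### 3.2 Recoding the switching signal

A *block map* of radius $\rho$ is a map $\varphi:[M]^{\mathbb Z}\to[N]^{\mathbb Z}$ of the form
$$\varphi(\mu)_t=f(\mu_{t-\rho}\cdots\mu_{t+\rho}).$$
A bijective block map from $[N]^{\mathbb Z}$ to itself is an *automorphism of the full shift*.

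It is useful to picture $\varphi$ as a labeled graph. The vertices are the words of length $2\rho$. Each word $e$ of length $2\rho+1$ is an edge from its prefix to its suffix, with label $f(e)$. The words occurring in the image of $\varphi$ are the labels of paths. By the subset construction and compactness,
$$\varphi\text{ is onto}\iff\text{every word of length }2^{M^{2\rho}}\text{ labels a path}.\tag{3}$$

**Definition 2** A block map $\varphi$ is *admissible* for $\Sigma$ if, for all $s<t$, the matrix $K_{\varphi(\mu)}(t,s)$ depends only on $\mu_s\cdots\mu_t$.

For a word $w$ over $[M]$, apply the rule $f$ along the padded word $1^\rho w1^\rho$. This gives a word over $[N]$ of length $|w|$. Let $h_\varphi(w)$ be its Markov parameter in $\Sigma$.

**Lemma 1** *The function $h_\varphi$ has Hankel rank at most $nM^{2\rho}+q(M+\dots+M^\rho)$. Let $\Sigma_\varphi$ be a reduced system with these Markov parameters. Then $\varphi$ is admissible if and only if the kernel of $\Sigma_\varphi$ under every $\mu$ is $K_{\varphi(\mu)}$.*

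*Proof.* The words $\alpha$ with $|\alpha|\le\rho$ contribute at most $q(M+\dots+M^\rho)$ columns. Let $|\alpha|>\rho$, and let $\gamma$ consist of the last $2\rho$ letters of $1^\rho\alpha$. In the image of $1^\rho\alpha\beta1^\rho$, the first $|\alpha|-\rho$ letters depend only on $\alpha$, and the others only on $\gamma$ and $\beta$. Thus $h_\varphi(\alpha\beta)=P_{\gamma,\beta}X_\alpha$ with $P_{\gamma,\beta}\in\mathbb R^{p\times n}$ and $X_\alpha\in\mathbb R^{n\times q}$. Each $\gamma$ therefore contributes rank at most $n$.

If $\varphi$ is admissible, the padding is irrelevant, and $K_{\varphi(\mu)}(t,s)=h_\varphi(\mu_s\cdots\mu_t)$. Conversely, this identity implies admissibility. ∎

**Lemma 2** *Let $\Sigma'$ have $M$ modes and order $n'$, and let $\varphi$ have radius $\rho$. If $K'_\mu(t,s)=K_{\varphi(\mu)}(t,s)$ for all $\mu$ whenever $t-s\le(n+n')M^{2\rho}$, then $K'_\mu=K_{\varphi(\mu)}$ for all $\mu$.*

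*Proof.* To an edge $e$ with central letter $k$ and label $j$, attach
$$\hat A_e=\operatorname{diag}(A(j),A'(k)),\qquad \hat B_e=\begin{bmatrix}B(j)\\B'(k)\end{bmatrix},\qquad \hat C_e=[\,C(j)\ \ -C'(k)\,].$$
The difference of the two kernels is $\hat C_{e_t}\hat A_{e_{t-1}}\cdots\hat A_{e_{s+1}}\hat B_{e_s}$ along the path traced by $\mu$.

Let $R_i(\gamma)$ be the span of the columns of the products $\hat A\cdots\hat A\hat B$ along paths of at most $i$ edges that end at the vertex $\gamma$, with $R_0(\gamma)=0$. The family $R_{i+1}$ contains the family $R_i$ and is determined by it. Their total dimension is at most $i_0=(n+n')M^{2\rho}$, so they are constant for $i\ge i_0$. By hypothesis, $\hat C_eR_{i_0}(\gamma)=0$ for each edge $e$ leaving $\gamma$. The same therefore holds for all $i$. ∎

### 3.3 Classification of the realizations

Let $\Sigma$ have radius $r$. The matrix $G(w)$ determines all but the first and last $r$ letters of $w$. Hence
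$$N^{L-2r}\le\deg Z_L\le N^L.\tag{4}$$
In [1] the number of modes is the degree of one polynomial. For a distinguishable state-space model, (4) shows that it is the growth rate of the degrees:
$$\boxed{N=\lim_{L\to\infty}(\deg Z_L)^{1/L}.}$$

Now let $\Sigma'$ be any equivalent system, with $M$ modes and arbitrary order. Since $\deg Z_L\le M^L$, we have $M\ge N$. By (2), for each $\mu$ there is a unique signal $\varphi(\mu)$ with
$$\boxed{K'_\mu=K_{\varphi(\mu)}.}\tag{5}$$
The letter $\varphi(\mu)_t$ is determined by the restriction of this kernel to $[t-r,t+r]$. That restriction is $G'(\mu_{t-r}\cdots\mu_{t+r})$, so $\varphi$ is a block map of radius $r$. It is onto by (2) and admissible by (5). It also determines $h'$, and hence the similarity class of $\Sigma'$ when $\Sigma'$ is reduced.

Conversely, let $\varphi$ be any admissible onto block map. By Lemma 1, $\Sigma_\varphi$ satisfies (5), so it is equivalent to $\Sigma$.

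Finally, by (5), $\Sigma'$ is distinguishable exactly when $\varphi$ is injective. In that case (4), applied to both systems, gives $M=N$. This proves our main result.

**Theorem 2 (Classification of realizations)** *Let $\Sigma$ be a distinguishable system with $N$ modes and radius $r$.*

1. *Every equivalent system has at least $N$ modes.*
2. *For each $M$, relation (5) is a bijection between the similarity classes of reduced $M$-mode systems equivalent to $\Sigma$ and the admissible onto block maps $[M]^{\mathbb Z}\to[N]^{\mathbb Z}$. All these maps have radius $r$. In particular there are finitely many classes, even with no bound on the order.*
3. *The distinguishable realizations have $N$ modes and correspond to the admissible automorphisms of the full shift.*

The three systems in the introduction correspond to the identity, the shift, and the sum of neighboring letters modulo two. The next example shows that no smaller class of maps would do.

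**Example 1** Let $y_t=\lambda_{t-r}u_{t-2r}$ with $r\ge1$ and $N\ge2$. This is a delay line of order $2r$ with a switched gain in the middle. It has radius $r$, and every block map of radius $r$ is admissible for it. So every onto block map occurs in Theorem 2 for some system.

In particular, consider the rule that sends $\alpha\beta c$, with $\alpha,\beta\in[N]^r$, to $c+1$ modulo $N$ if $\alpha=\beta$, and to $c$ otherwise. It permutes its last argument, so it is onto. For fixed $c$, the Hankel submatrix indexed by $\alpha$ and $\beta c$ is a constant matrix plus a nonzero multiple of the identity. Hence $\Sigma_\varphi$ has order at least $N^r-1$. A model that is minimal for observed switching can thus be exponentially too large for hidden switching.

For generic systems there is no ambiguity.

**Corollary 1** *Let $\Sigma$ be reduced, with $N\ge2$, and let the $N^2$ matrices $C(j)B(i)$ be distinct. Then every reduced equivalent system is similar to $\Sigma$ with its modes renamed and possibly repeated. No arbitrarily switched ARX model, of any order and with any number of modes, is equivalent to $\Sigma$.*

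*Proof.* The matrix $K_\lambda(t+1,t)$ determines both $\lambda_t$ and $\lambda_{t+1}$. Thus $\varphi(\mu)_t$ is a function of $(\mu_{t-1},\mu_t)$ and also a function of $(\mu_t,\mu_{t+1})$. It therefore depends only on $\mu_t$, and Fact 1 gives the first claim.

A switched ARX model is a system (1) whose state is the regressor and whose matrix $B$ does not depend on the mode. Its parameter $h'(ij)$ is independent of $i$. This is incompatible with (5) for an onto letter-to-letter map. ∎

**Remark 1 (Slow switching)** Boyle [16] proved that an irreducible shift of finite type with a constant sequence and entropy below $\log2$ is the image of $[2]^{\mathbb Z}$ under a block map. The signals in $[N]^{\mathbb Z}$ with minimum dwell time $\tau$ form such a shift when $2^{\tau-1}\ge N$, since their growth rate solves $z^{\tau-1}(z-1)=N-1$. Let $\rho$ be the radius of the resulting map.

If we delay both the input and the output of any $N$-mode system by $\rho$ steps, this map becomes admissible. By Lemma 1, the records of the delayed system under dwell time $\tau$ are exactly those of a *two-mode* system under arbitrary switching. Without a bound on the order, slow switching need not reveal $N$.

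### 3.4 Systems whose current mode can be filtered

The filter in [1] recovers $\lambda_t$ from the data up to time $t$. For systems with this property, uniqueness depends on the number of modes. We use Hedlund's theorem [11], see also [17]: if an automorphism of $[2]^{\mathbb Z}$ and its inverse both depend only on present and past letters, then it is the identity or the exchange of the two letters.

**Theorem 3 (Two modes versus three)**

1. *Two reduced, causally distinguishable systems with two modes are equivalent if and only if they are isomorphic.*
2. *For each $N\ge3$ there are $(N-1)!$ equivalent, pairwise non-isomorphic, causally distinguishable SISO systems with $N$ modes and order two. No equivalent system has fewer modes or lower order.*

*Proof.* 1. Isomorphic systems are equivalent. For equivalent systems, the map $\varphi$ in (5) is an automorphism. The letter $\varphi(\mu)_t$ is determined by $G'(\mu_{t-r}\cdots\mu_t)$ for some $r$, and the same argument applies to $\varphi^{-1}$. By Hedlund's theorem, $\varphi$ is a permutation of the letters. Now apply Fact 1.

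2. Number the modes $0,\dots,N-1$, and let $a_k,b_k$, $0\le k<N$, be $2N$ distinct primes. For a permutation $\pi$ of the modes that fixes $0$, define $\Sigma^\pi$ by
$$A(k)=0,\qquad B(0)=\begin{bmatrix}1\\0\end{bmatrix},\qquad B(k)=\begin{bmatrix}0\\1\end{bmatrix}\ (k\ne0),\qquad C(k)=[\,a_{\pi(k)}\ \ b_k\,].$$
The only nonzero Markov parameters are $h(0k)=a_{\pi(k)}$ and $h(ik)=b_k$ for $i\neq0$. Each determines its last letter, so $\Sigma^\pi$ is causally distinguishable.

Put $\varphi(\mu)_t=\pi(\mu_t)$ if $\mu_{t-1}=0$, and $\varphi(\mu)_t=\mu_t$ otherwise. This is a classical marker automorphism [17]. It preserves the positions of the zeros, so it is inverted by the same rule with $\pi^{-1}$. It satisfies (5) with $\Sigma=\Sigma^{\rm id}$ and $\Sigma'=\Sigma^\pi$. All the $\Sigma^\pi$ are therefore equivalent.

An isomorphism between two of them fixes every letter $k$, because $b_k$ occurs only with last letter $k$. The values $a_{\pi(k)}$ then force the two permutations to agree.

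By Theorem 2, fewer modes are impossible. Suppose that an equivalent system has order one. Its parameters satisfy
$$h'(ij)\,h'(ji)=h'(ii)\,h'(jj).$$
Choose $i,j$ with $h'(ij)=a_1$. All four factors are among our primes. The two on the right are gains of time-invariant kernels. In $\Sigma^{\rm id}$ such kernels come from constant signals, so these gains are $a_0$ or $b_k$ with $k\neq0$. This contradicts unique factorization. ∎

## 4 Identification from a single record

We now replace the behavior by one record $\{u_t,y_t\}_{t=0}^{T-1}$, produced by $\Sigma$ from an arbitrary state $x_0$ under a signal $\lambda$. Fix bounds $n$ and $N$ on the order and the number of modes, and put
$$d=Nn(n+p+q)+n.$$
A *consistent model* is a system $\Sigma'$ within these bounds that reproduces the record from some initial state $x'_0$ under some signal $\mu$.

Let $F$ be the field generated by the entries of $\Sigma$ and $x_0$. The input is *generic* if its $qT$ coordinates are algebraically independent over $F$. Almost every input is generic. This condition does not involve $\lambda$, so the switching may depend on the state and the input in any way.

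The signal $\lambda$ is *$L$-rich* if every word of length $L$ in the modes of $\Sigma$ has $d+1$ disjoint occurrences in it.

**Lemma 3** *Suppose that the input is generic and $\Sigma'$ is consistent. In any family of disjoint time intervals, at most $d$ intervals $I$ have $G(\lambda_I)\ne G'(\mu_I)$. In particular, if $\lambda$ is $L$-rich, then $\mathcal G_L\subseteq\mathcal G'_L$.*

*Proof.* Let $F'$ be obtained from $F$ by adjoining the entries of $\Sigma'$ and $x'_0$. Its transcendence degree over $F$ is at most $d$. Equality of the outputs at time $t$ gives
$$\sum_{s<t}\big(K_\lambda(t,s)-K'_\mu(t,s)\big)u_s\in(F')^p,$$
with coefficients in $F'$.

Order the input coordinates by time and then by index. If the two matrices differ on $I$, one of these scalar equations has its last nonzero coefficient at a coordinate whose time lies in $I$. That coordinate belongs to the field generated over $F'$ by the earlier ones.

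If $b$ disjoint intervals have this property, then $F'(u)$ is generated over $F'$ by $qT-b$ elements. Taking transcendence degrees over $F$ gives $qT\le d+qT-b$. ∎

An inclusion of windows of length $L$ implies the inclusion for all shorter lengths. For distinguishable systems, one explicit length implies equivalence. Put
$$\ell=2nN^{2r}+2r+1,\qquad L_1(n,N,r)=\max\{2r\ell N^{\ell+1},\ 2r+2^{N^{2r}}\}.$$

**Lemma 4** *Let $\Sigma$ have exactly $N\ge2$ modes and radius $r\ge1$. Let $\Sigma'$ have at most $N$ modes, and let both orders be at most $n$. If $\mathcal G_L\subseteq\mathcal G'_L$ for some $L\ge L_1$, then the systems are equivalent.*

*Proof.* By repeating modes, assume that $\Sigma'$ has $N$ of them.

We first show that $\mathcal G'_\ell\subseteq\mathcal G_\ell$. Suppose that $G'(v)\notin\mathcal G_\ell$ for a word $v$ of length $\ell$, and put $m=2rN^{\ell+1}$. Every matrix in $\mathcal G_{m\ell}$ equals $G'(w)$ for a word $w$ made of $m$ blocks of length $\ell$, none of which is $v$. By (4),
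$$N^{-2r}\le(1-N^{-\ell})^m\le e^{-2rN},$$
which is false.

We can now apply the decoder of $\Sigma$ to the windows of $\Sigma'$. Let $\varphi(\mu)_t$ be the central letter determined by $G'(\mu_{t-r}\cdots\mu_{t+r})\in\mathcal G_{2r+1}$.

If $t-s\le2nN^{2r}$, the interval $[s-r,t+r]$ has length at most $\ell$. On it, $K'_\mu$ agrees with some kernel $K_\nu$ of $\Sigma$, and $\nu=\varphi(\mu)$ on $[s,t]$. Thus $K'_\mu(t,s)=K_{\varphi(\mu)}(t,s)$. Lemma 2 gives (5).

Since $\mathcal G_L\subseteq\mathcal G'_L$, every word of length $L-2r$ occurs in the image of $\varphi$. By (3), $\varphi$ is onto. Hence $\mathcal K=\mathcal K'$. ∎

**Theorem 4 (One record suffices)** *Let $\Sigma$ have order at most $n$ and at most $N$ modes. Consider a noise-free record with a generic input and an $L$-rich switching signal.*

1. *There is a number $L_0(n,N,p,q)$ such that, if $L\ge L_0$, the behavior of $\Sigma$ is contained in that of every consistent model. It is thus determined as the smallest consistent behavior.*
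2. *Suppose that $\Sigma$ has exactly $N\ge2$ modes and radius $r\geq 1$, and that $L\ge L_1(n,N,r)$. Then every consistent model is equivalent to $\Sigma$. In particular, $N$ is the least number of modes with which a model of order at most $n$ reproduces the record. Moreover, $\lambda_t=\varphi(\mu)_t$ at all but at most $d(2r+1)$ of the times $r\le t<T-r$, where $\varphi$ is given by (5).*

*Proof.* 1. Pad all systems to order $n$ and $N$ modes. Let $E_L$ be the set of pairs $(\Sigma,\Sigma')$ with $\mathcal G_L\subseteq\mathcal G'_L$. It is the union, over the finitely many maps $g:[N]^L\to[N]^L$, of the sets defined by the polynomial equations $G(w)=G'(g(w))$ for all $w$. So $E_1\supseteq E_2\supseteq\cdots$ is a chain of algebraic sets. By Hilbert's basis theorem it is constant from some $L_0$ on. Apply Lemma 3.

2. Equivalence follows from Lemmas 3 and 4, and the claim about $N$ from Theorem 2. If $\lambda_t\ne\varphi(\mu)_t$, the two kernels differ on $[t-r,t+r]$. By Lemma 3, this happens at most $d$ times in each residue class modulo $2r+1$. ∎

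When $x_0=0$, every equivalent system within the bounds is consistent. Under the hypotheses of part 2, Theorem 2 then describes exactly the ambiguity left by the record.

## 5 Deciding identifiability

### 5.1 A uniform bound on the radius

Compactness gives no bound on the radius, so we derive one by pumping. Define
$$g(0)=1,\qquad g(j+1)=g(j)\big(N^{2g(j)}+1\big).$$

**Lemma 5** *A distinguishable system with $N$ modes and order $n$ has radius $g(2n+1)$.*

*Proof.* Over the alphabet $[N]^2$, form the system of order $2n$ with
$$\hat A_{(i,j)}=\operatorname{diag}(A(i),A(j)),\qquad \hat B_{(i,j)}=\begin{bmatrix}B(i)\\B(j)\end{bmatrix},\qquad \hat C_{(i,j)}=[\,C(i)\ \ -C(j)\,].$$
Call a word *silent* if the Markov parameters of all its factors vanish. A bi-infinite word $(\lambda,\mu)$ is silent exactly when $K_\lambda=K_\mu$.

Put $R(\text{empty word})=0$ and $R(wa)=\hat A_aR(w)+\operatorname{im}\hat B_a$. Then $R(w)\subseteq R(vw)$. Also, $wa$ is silent if and only if $w$ is silent and $\hat C_aR(w)=0$. This gives a replacement rule: if $vw$ and $v'$ are silent and $R(v')=R(v)$, then $v'w$ is silent and $R(v'w)=R(vw)$.

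Every word of length $g(j)$ has a factor $z_j$, where $z_0$ is a letter and $z_{i+1}=z_ic_iz_i$ for some possibly empty words $c_i$. This follows by induction: cut a word of length $g(j+1)$ into blocks of length $g(j)$, and note that two blocks coincide.

Let $W_1W_2$ be silent, with $|W_1|=g(2n+1)$, and find such a factor $z_{2n+1}$ in $W_1$. The subspaces
$$R(z_0)\subseteq\dots\subseteq R(z_{2n+1})\subseteq\mathbb R^{2n}$$
cannot all be distinct, so $R(z_i)=R(z_{i+1})$ for some $i$. By the replacement rule, every word $z_i(c_iz_i)^m$ is silent and has the same subspace $R$ as $z_{i+1}$.

Take an occurrence of $z_{i+1}$ in $W_1$, delete everything before it, and replace it by $z_i(c_iz_i)^m$. We obtain arbitrarily long silent words ending in $W_2$. Transposing the matrices and reversing the words gives the same conclusion on the right.

Suppose now that $g(2n+1)$ is not a radius. There is a silent word $W_1aW_3$ with $|W_1|=|W_3|=g(2n+1)$ and $a=(i,j)$, $i\ne j$. Extend it first on the left and then on the right. We get silent words that reach arbitrarily far on both sides of $a$. By compactness, two different signals have the same kernel. ∎

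Call $\Sigma$ *identifiable* if it is distinguishable and every equivalent system with no more modes and no higher order is isomorphic to it. This is the well-posedness of the problem in [1], which asks for both the model and the discrete state.

**Theorem 5 (Identifiability)** *A system with $N$ modes and order $n$ is identifiable if and only if:*

1. *it is reduced;*
2. *it has a radius $r\le g(2n+1)$; and*
3. *for every admissible onto block map $\varphi:[N]^{\mathbb Z}\to[N]^{\mathbb Z}$ of radius $r$, other than a permutation of the letters, $h_\varphi$ has Hankel rank greater than $n$.*

*For rational systems, distinguishability and identifiability are decidable. For a rational distinguishable system, one can also decide equivalence with any rational system, list the reduced realizations with any given number of modes, and compute the least order of a realization.*

*Proof.* Condition 1 is necessary by Fact 1, and condition 2 is equivalent to distinguishability by Lemma 5. Assume both.

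By Theorem 2, an equivalent system with at most $N$ modes has exactly $N$, and it reduces to some $\Sigma_\varphi$. By uniqueness in (5), $\Sigma_\varphi$ is isomorphic to $\Sigma$ exactly when $\varphi$ permutes the letters. In that case $\Sigma_\varphi$ has order $n$, so a system of order at most $n$ that reduces to it is already reduced. This proves the criterion.

Condition 2 is a finite comparison of matrices. For each $M$ there are finitely many block maps of radius $r$. Surjectivity is decided by (3). The system $\Sigma_\varphi$ is computed by Lemma 1 and Fact 1. Admissibility, and relation (5) for a given $\Sigma'$, are decided by Lemma 2. To find the least order, it suffices to let $M$ range up to the bound in the proof of Theorem 1, with $m=n$. ∎

### 5.2 Systems that are not distinguishable

Theorem 1 and the first part of Theorem 4 apply to all systems. The latter cannot be made effective. We use a theorem of Halava and Harju [18]: given a finite automaton with integer weights on its transitions, it is undecidable whether every word labels an accepting path of total weight zero.

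**Theorem 6** *Equivalence of rational systems with one input and two outputs is undecidable. No computable function of $n$ and $N$ can serve as $L_0(n,N,2,1)$ in Theorem 4.*

*Proof.* Take an automaton with state set $S$, initial state $s_0$, accepting set $S_f$ and letters $1,\dots,m$. We may assume that each letter labels a transition. The continuous state has coordinates $\xi$, $\eta$, and $z_s,z'_s$ for $s\in S$. Every mode sets $\xi^+=u$. Coordinates not mentioned below are set to zero.

- Each transition from $s$ to $\bar s$, with letter $a$ and weight $\gamma$, is a mode. It sets $\eta^+=\eta$, $z^+_{\bar s}=z_s$ and $z'^+_{\bar s}=z'_s+\gamma z_s$. Its output is $(a\xi,0)$.
- There are three *marker* modes $\#_0,\#_1,\#_2$. Each sets $\eta^+=z^+_{s_0}=u$. Their outputs are, respectively,
$$(0,0),\qquad\Big(0,\sum_{s\in S_f}(z_s+2z'_s)\Big),\qquad(0,\eta).$$

Let $\Sigma^+$ have all these modes, and let $\Sigma^-$ have all except $\#_2$.

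The first component of a kernel shows exactly the letters and the positions of the markers. The second is nonzero only between consecutive markers. If the word between two such markers is $v$, then $\Sigma^-$ can produce there the value $0$, and the values $1+2\Gamma$, where $\Gamma$ is the weight of an accepting path labeled $v$. The system $\Sigma^+$ can also produce the value $1$. Choices in different gaps are independent.

Hence $\mathcal K^-\subseteq\mathcal K^+$, with equality exactly when every word has an accepting path of weight zero. This proves undecidability.

Suppose that a computable $L_0$ existed, and let $L$ be its value at the size of $\Sigma^+$. Assume that all words of length at most $L$ have accepting paths of weight zero. Form an $L$-rich signal for $\Sigma^+$ by listing each mode word of length $L$ a total of $d+1$ times, with $\#_0$ between the copies and at both ends. All gaps have length at most $L$, so $\Sigma^-$ reproduces the resulting record from rest for every input. Theorem 4 then gives $\mathcal K^+\subseteq\mathcal K^-$. Checking the words of length at most $L$ would therefore decide the problem of [18]. ∎

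## 6 Conclusions

We have classified the realizations of every distinguishable jump linear system under hidden, unrestricted switching. The change of coordinates in Kalman's theorem is joined by a recoding of the switching signal. This recoding is trivial for generic systems, and between causally distinguishable systems with two modes, but it separates minimal realizations already with three modes and two states. The classification makes identifiability decidable for rational systems. It also describes the ambiguity left by one noise-free record from rest with a generic input and rich switching.

Our bounds are large, and we claim neither an efficient algorithm nor robustness to noise. It remains open to determine the shortest sufficient records and to classify the realizations under constrained switching.
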